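# Federated Learning under Arbitrary Attack Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation protects a round of federated learning when most clients are honest in that round. We determine what can be learned when the number of malicious clients varies arbitrarily over time and may reach all $K$ clients. Sort the rounds by their number of attackers, pair the $j$-th lightest with the $j$-th heaviest, and let $D_0$ be the smallest total in a pair. In the long run, learning is possible exactly when $D_0<K$. The optimal squared gradient norm is then of order $G^2D_0/(K-D_0)$, where $G$ measures heterogeneity. When the pairing condition holds with a fixed margin, we reach this error on smooth non-convex objectives at the rate of gradient descent, up to two logarithmic factors. In particular, an honest majority *on average over time* suffices. The main tool is a procedure that runs any adaptive query algorithm against an oracle that fails at adversarially chosen times. For exact answers, its logarithmic overhead is optimal. Our adversary is adaptive, but it selects the clients for a round before seeing that round's broadcast. We show that this condition cannot be dropped.

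## 1. Introduction

In federated learning (FL), a server trains a model on data that remain with $K$ clients (McMahan et al., 2017). In round $t$ it broadcasts a model, receives one update from each client, and aggregates the updates. If $M_t$ clients are malicious in that round, their updates are arbitrary.

Rules such as Krum (Blanchard et al., 2017) and the trimmed mean (Yin et al., 2018) are analysed under a bound $M_t\le M<K/2$ that holds in every round. For a fixed set of attackers and heterogeneity $G$, the best attainable squared gradient norm is of order $G^2M/K$ when $M/K$ is bounded away from $1/2$ (Karimireddy et al., 2022; Allouah et al., 2023). Karakulev et al. (2025) stress that in practice $M_t$ is unknown and changes over time. Their Bayesian rule re-estimates it in each round and performs well in experiments with intermittent attacks, again with $M_t<K/2$ throughout. This raises a basic question: *which property of the schedule $M_1,\dots,M_T$ limits what can be learned?*

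Several works address parts of this question. Dorfman et al. (2024) let the attackers change identity while their fraction stays below one half. Malinovsky et al. (2024) tolerate malicious majorities caused by random client sampling, and Turan et al. (2022) tolerate those produced by a Markov model of corruption. Van Erven et al. (2021) allow $k$ arbitrary outlier rounds in online convex optimization at an additive regret of order $k$, which leaves an error when $k$ is proportional to $T$. Interactive coding protects general protocols against faults, including mobile ones (Schulman, 1992; Fischer and Parter, 2023), but it asks the parties to encode or hash their transcripts. Our clients keep no state and only answer gradient queries.

We show that the relevant property is

$$
D_0=\min_{1\le j\le T}\big(M_{(j)}+M_{(T+1-j)}\big),\tag{1}
$$

where $M_{(1)}\le\dots\le M_{(T)}$ is the sorted schedule. This number is at most twice the mean of the schedule and at most twice its median. It can be zero even when the adversary controls every client in 49% of the rounds.

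A better aggregation rule cannot achieve this on its own: on non-convex objectives, every deterministic server fails (Proposition 4.7). Our server therefore re-broadcasts earlier models at random and withdraws steps that do not survive these audits. The resulting simulation theorem (Theorem 2.2) applies to arbitrary query algorithms. To our knowledge, both this theorem and the characterization by (1) are new.

## 2. Method

The method has two layers. The first turns the updates of one round into a reply. The second turns a sequence of unreliable replies into a reliable run of a given algorithm. Throughout, $C$ and $c$ denote positive absolute constants. All proofs are in Appendix A.

**Aggregation with abstention.** Karakulev et al. (2025) start from the subset of updates with the smallest sum of squared residuals. We approximate that subset as Krum does, and we let the rule abstain when its sum is too large.

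Fix integers $0\le a\le b$ with $D=a+b<K$, and fix $V\ge0$. Given submissions $w_1,\dots,w_K$, let $S_j$ index the $K-a$ submissions nearest to $w_j$. Choose $j$ to minimize $\sum_{k\in S_j}\|w_k-w_j\|^2$. If the minimum exceeds $2KV^2$, return the symbol $\perp$. Otherwise return the mean over $S_j$.

**Proposition 2.1.** *Let $g_1,\dots,g_K$ have mean $\bar g$ and satisfy $\sum_k\|g_k-\bar g\|^2\le KV^2$. Suppose that $w_k=g_k$ for all but at most $M$ indices. If $M\le a$, the rule does not return $\perp$. If $M\le b$, it returns either $\perp$ or a vector within $3V\sqrt{D/(K-D)}$ of $\bar g$.*

Note that $b$ may exceed $K/2$. A small honest minority is enough to veto a wrong answer.

**An unreliable oracle.** Let $f$ be an unknown map from a set of queries to a metric space, and let $\delta\ge0$. A reply $r$ is either a point of the space or $\perp$. Define

$$
\operatorname{vote}(r,y,\rho)=\begin{cases}0&\text{if }r=\perp,\\ +1&\text{if }\operatorname{dist}(r,y)\le\rho,\\ -1&\text{otherwise.}\end{cases}
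$$

In round $t$ the server selects a query $q$ using fresh coins $\omega_t$ and receives a reply $r_t$. The *score* of the round is $s_t=\operatorname{vote}(r_t,f(q),\delta)$. Let $\mathcal F_t$ contain everything that precedes $\omega_t$. We assume only that

$$
\mathbb E[s_t\mid\mathcal F_t,\omega_t]\ge\beta_t\quad\text{for some }\mathcal F_t\text{-measurable }\beta_t.\tag{2}
$$

The server observes neither $s_t$ nor $\beta_t$.

A *base algorithm* $\mathcal A$ maps each finite sequence of answers to its next query. An algorithm that has finished repeats a fixed query.

**Audits.** The server keeps a stack of entries $(q_i,y_i)$ with $q_i=\mathcal A(y_1,\dots,y_{i-1})$. It spends about half of the rounds on the next query and the rest on re-asking old ones. Agreement lets the stack grow, and disagreement makes it shrink, as in the backtracking schemes of Schulman (1992) and Feige et al. (1994).

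There are two obstacles. First, a long stack may contain a single wrong entry, and a round can test only one entry. We find it with a bandit rule that assigns each entry a *trust* $\tau_i$. This rule adapts log-barrier sampling (Foster et al., 2016) and implicit exploration (Neu, 2015).

Second, correct replies are accurate only up to $\delta$. If an entry's error is close to the audit radius, the adversary can make it pass or fail at will without giving a wrong reply. We therefore let the radius grow with the number $n_i$ of audits that the entry has received. Each entry then spends few audits near its boundary. Because the total number of audits is bounded, most radii stay small.

Given $T$, a margin $\gamma\in(0,1)$ and a failure probability $\eta\in(0,1)$, set

$$
\Lambda=\ln\frac T\eta,\qquad \alpha=\frac\gamma{100},\qquad m=\Big\lceil\frac{72\Lambda^\nu}{\alpha^2}\Big\rceil,\qquad B=\Big\lfloor\frac Tm\Big\rfloor,\qquad N=\Big\lceil\frac{\gamma B}4\Big\rceil .
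$$

Here $\nu=2$; when $\delta=0$ we may instead take $\nu=1$. The server uses $B$ blocks of $m$ rounds. An entry has *age* $j$ in the $j$-th block after it was pushed. At the start of a round, define for the entries on the stack

$$
\rho_i=\delta\Big(4+\frac2\alpha\ln\Big(1+\frac{n_i}m\Big)\Big),\qquad Z=\sum_i\frac1{\tau_i},\qquad p_i=\frac1{Z\tau_i}.
$$

Set $\xi_i=\alpha/(\Lambda\cdot\mathrm{age}_i)$ if $\nu=2$, and $\xi_i=\alpha/B$ if $\nu=1$.

---

**Algorithm 1: Audited Simulation**

Start with an empty stack. In each of the $B$ blocks:

1. Let $q^+=\mathcal A(y_1,\dots,y_h)$, where $h$ is the height of the stack.
2. In each of the $m$ rounds, toss a fair coin.
   - *Heads (proposal).* Ask $q^+$ and store the reply.
   - *Tails (audit).* If $h=0$, ask $q^+$ and set $v_t=1$. Otherwise draw $I\sim p$, ask $q_I$, and set $v_t=\operatorname{vote}(r_t,y_I,\rho_I)$. In this second case, put
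   $$u_t=\frac{1+v_t}2,\qquad \hat u_{t,i}=\frac{u_t\mathbf 1[i=I]}{p_i+\xi_i},\qquad \tilde u_t=p_I\hat u_{t,I},\qquad c_t=\begin{cases}8Z&Z\le1/8,\\2&Z>1/8,\end{cases}$$
   then update $\tau_i\leftarrow\tau_i+\hat u_{t,i}-\tilde u_t+c_t$ for all $i$, and $n_I\leftarrow n_I+1$.
3. Let $A=\frac1m\sum_{\text{audits}}v_t$. Among this block's stored replies other than $\perp$, let $y^+$ maximize $\frac1m\sum_{\text{proposals}}\operatorname{vote}(r_t,y,2\delta)$, and let $P$ be the maximum. If there is no such reply, set $P=0$.
4. If $A<0$, pop the top entry with probability $|A|$. If $A\ge0$, push $(q^+,y^+)$ with probability $\min\{A,P_+\}$, where $P_+=\max\{P,0\}$. A new entry has $\tau=2$ and $n=0$.

Return the bottom $N$ entries and the error bounds $E_i=\rho_i+\delta$.

---

**Theorem 2.2 (Simulation).** *Assume (2) and $T\ge C\gamma^{-4}\Lambda^3$. With probability at least $1-\eta$, the following implication holds. If $\sum_{t\le T}\beta_t\ge\gamma T$, then the final stack has at least $N\ge c\gamma^3T/\Lambda^\nu$ entries, and*

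$$
q_i=\mathcal A(y_1,\dots,y_{i-1}),\qquad \operatorname{dist}(y_i,f(q_i))\le E_i\qquad(i\le N).
$$

*Moreover, every nonempty $S\subseteq\{1,\dots,N\}$ then satisfies*

$$
\Big(\frac1{|S|}\sum_{i\in S}E_i^2\Big)^{1/2}\le\frac{300\,\delta}\gamma\,\ln\frac{7N}{\gamma|S|}.\tag{3}
$$

For fixed $\gamma$, the root mean square error of the whole run is $O(\delta)$, with no logarithmic loss.

For $\delta=0$ and fixed $\gamma,\eta$, the theorem simulates $N$ queries exactly in $O(N\log N)$ rounds. This is optimal even for independent errors. Computing the parity of $N$ bits with success probability $2/3$ takes $\Omega(N\log N)$ queries when each answer is flipped independently with a fixed probability in $(0,1/2)$ (Feige et al., 1994).

**Computational complexity.** In dimension $d$, a round consists of one broadcast and one vector from each client, as in ordinary FL. The server performs $O(K^2d+md+B)$ amortized operations per round. It stores $O(B)$ states of the base algorithm and the replies of the current block.

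## 3. Settings

### 3.1. Federated Setup

The objective is $F=\frac1K\sum_kF_k$ on $\mathbb R^d$. Its gradient is $L$-Lipschitz, the starting point satisfies $F(x_0)-\inf F\le\Delta$, and

$$
\frac1K\sum_k\|\nabla F_k(x)-\nabla F(x)\|^2\le G^2\qquad\text{for all }x.
$$

Given the past and the broadcast $x$, the honest updates $g_1,\dots,g_K$ are independent, with $\mathbb Eg_k=\nabla F_k(x)$ and $\mathbb E\|g_k-\nabla F_k(x)\|^2\le\sigma^2$. The server knows $L,\Delta,G,\sigma$ and $T$.

We average over all clients because every client may be corrupted at some time. The usual model with fixed attackers is a special case: assign each attacker the average of the honest objectives.

### 3.2. Attack Setup

Before the server draws its coins for round $t$, the adversary selects any set of $M_t\in\{0,\dots,K\}$ clients, using the entire past. It then sees the broadcast and all honest updates, and it replaces the selected clients' updates arbitrarily. A selected client counts towards $M_t$ even if its update is left unchanged.

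Commitment before the current coins is standard in corrupted bandits (Lykouris et al., 2018). It is also used for non-stationary attackers in FL (ADAPT, 2026).

## 4. Results

### 4.1. Upper Bounds

We use two conditions on the realized schedule. The first involves integers $0\le a\le b$ with $D=a+b$:

$$
\#\{t:M_t\le a\}+\#\{t:M_t\le b\}\ge(1+\gamma)T.\tag{4}
$$

The second involves only an integer $D\ge0$:

$$
\frac1T\sum_t\min\{M_t,D+1\}\le(1-\gamma)\frac{D+1}2.\tag{5}
$$

Neither restricts the order of the rounds. For $D<K$, write

$$
\mathcal E(D)=\frac{\ln^2(2/\gamma)}{\gamma^2}\left(\frac D{K-D}\,G^2+\frac{D+1}{K-D}\,\frac{\sigma^2}\gamma\right).
$$

**Theorem 4.1.** *Fix either condition (4) or condition (5), with $D<K$, and let $T\ge C\gamma^{-4}\Lambda^3$. There is a polynomial-time server such that, with probability at least $1-\eta$, if the schedule satisfies the condition, then the output satisfies*

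$$
\|\nabla F(\hat x)\|^2\le\frac{CL\Delta\Lambda^2}{\gamma^3T}+C\,\mathcal E(D).
$$

*If $F$ is $\mu$-strongly convex with $\mu$ known, there is such a server with the guarantee*

$$
F(\hat x)-\min F\le8\Delta\exp\Big(-\frac{c\gamma^3T}{\Lambda^2}\sqrt{\frac\mu L}\Big)+\frac{C\,\mathcal E(D)}\mu .
$$

For example, suppose that 51% of the rounds are free of attacks and $\sigma=0$. Then (4) holds with $D=0$, so there is no error floor, whatever the heterogeneity. Condition (4) also holds with $(a,b)=(0,K-1)$ if 10% of the rounds are free of attacks and every other round has at least one honest client. In that case nearly 90% of all messages may be malicious.

**Corollary 4.2 (Honest majority on average).** *Let $\sigma=0$ and fix $\varepsilon_0<1/2$. If $\sum_tM_t\le\varepsilon KT$ for a given $0<\varepsilon\le\varepsilon_0$, then a polynomial-time server attains*

$$
\|\nabla F(\hat x)\|^2=O\big(\varepsilon G^2+L\Delta\Lambda^2/T\big)
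$$

*with probability at least $1-\eta$, once $T/\Lambda^3$ exceeds a constant. The constants depend only on $\varepsilon_0$.*

This floor has the same order as the one for a fixed set of $\varepsilon K$ attackers.

### 4.2. The Exact Threshold

**Theorem 4.3.** *Let $\sigma=0$, and fix a sorted schedule, known to the server, with $D_0$ as in (1). For every server there are one-dimensional quadratic objectives and an attack whose schedule is a permutation of the given one such that, with probability at least $1/2$,*

$$
\|\nabla F(\hat x)\|^2\ge\min\Big\{2L\Delta,\ \frac{D_0}{K-D_0}\,G^2\Big\}.
$$

*The second term is read as $+\infty$ when $D_0\ge K$, even if $G=0$.*

The starting point already satisfies $\|\nabla F(x_0)\|^2\le2L\Delta$. Hence nothing can be learned when $D_0\ge K$.

A schedule with $\lfloor T/2\rfloor$ values $a$ and all other values $b$ has $D_0=a+b$, and it satisfies (4) for $\gamma\le1/3$. So for such $\gamma$ and $\sigma=0$, the floor in Theorem 4.1 is optimal for every pair $(a,b)$, up to a factor depending only on $\gamma$. With enough rounds, that dependence disappears as well.

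**Proposition 4.4.** *Let $\sigma=0$ and $\epsilon>0$, and fix all parameters except $T$. For all sufficiently large $T$, there is a server such that, with probability at least $1-\eta$, condition (4) with $D<K$ implies*

$$\|\nabla F(\hat x)\|\le\epsilon+18\,G\sqrt{D/(K-D)}.$$

Observe that $D_0$ is the least $a+b$ for which the left side of (4) exceeds $T$. Now fix the proportion of rounds having each number of attackers, and let $T\to\infty$. Then (4) holds with $D=D_0$ and a fixed $\gamma>0$. Therefore **learning is possible if and only if $D_0<K$, and the limiting minimax error is within a factor $324$ of the bound in Theorem 4.3.**

### 4.3. Unknown Attack Level and General Protocols

Under condition (5), the server needs no description of the schedule: it can choose $D$ from the accuracy it wants. For strongly convex objectives it can also find the best $D$ by itself, using the selection rule of Lepski (1990).

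**Theorem 4.5.** *Let $F$ be $\mu$-strongly convex with minimizer $x^*$. Put $J=2\lceil\log_2K\rceil+1$, and let $T\ge CJ^2\gamma^{-4}\Lambda^3$. There is a polynomial-time server, given $\mu$ and $\gamma$ but no value of $D$, such that with probability at least $1-\eta$,*

$$
\mu\|\hat x-x^*\|^2\le C\Delta\exp\Big(-\frac{c\gamma^3T}{J\Lambda^2}\sqrt{\frac\mu L}\Big)+\frac{C\,\mathcal E(D)}\mu
$$

*for every $D<K$ for which the realized schedule satisfies (5).*

The next result makes no assumption on the objectives or their heterogeneity.

**Corollary 4.6.** *Consider any protocol in which a client's honest reply is a function of the broadcast, such as FedAvg with the minibatch seeds fixed and included in the broadcast. Let $T\ge C\gamma^{-4}\Lambda^3$. If at least $(1+\gamma)T/2$ rounds are free of attacks, then with probability at least $1-\eta$ the server reproduces exactly the first $c\gamma^3T/\Lambda$ rounds of the attack-free execution.*

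On this event the attack has no effect on the trained model, so in particular it plants no backdoor.

### 4.4. Unpredictable Broadcasts Are Necessary

**Proposition 4.7.** *Suppose that the adversary knows each broadcast before selecting its clients, as it does against any deterministic server. For every $r\in(0,1]$, every $T$ and every server, there are an instance with $d=1$ and $G=\sigma=0$ and an attack on at most $rT$ rounds such that $|F'(\hat x)|^2\ge r^2L\Delta/100$ with probability at least $1/2$.*

For $r<1/2$, Theorem 4.1 drives the error to zero on these instances under the attack model of Section 3.2. No deterministic combination of aggregation, clipping and server momentum can do so.

### 4.5. Limitations

The results are theoretical. The constants are large, and we have not optimized the dependence on $\gamma$. We do not know whether the second logarithm in Theorem 2.2 is needed when $\delta>0$. The server must know a bound on the heterogeneity and must store past models. Our lower bounds concern $\sigma=0$, and we do not claim that the noise term in $\mathcal E(D)$ is optimal. Automatic selection of $D$ is proved only under strong convexity.

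## 5. Conclusion

When the number of malicious clients varies over time, the limit of federated learning is set by the lightest pair of rounds in (1). An honest majority in each round is unnecessary. With abstention and random audits, a server attains the optimal order of error, and the timing of the attacks costs it only logarithmic factors in the number of rounds.

## Appendix A. Formal Analysis

We use the Azuma–Hoeffding inequality in the following form. A sum of $n$ adapted variables in $[-1,1]$ exceeds the sum of their conditional means by more than $z$ with probability at most $e^{-z^2/(2n)}$. The same bound holds in the other direction.

### A.1. Proof of Proposition 2.1

A bar with a set as subscript denotes the mean over that set. If $M\le a$, choose a set $H$ of $K-a$ unaltered indices. Then

$$
\frac1{|H|}\sum_{j\in H}\sum_{k\in H}\|g_k-g_j\|^2=2\sum_{k\in H}\|g_k-\bar g_H\|^2\le2KV^2,
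$$

so the rule does not abstain.

For any vectors $z_k$ and nonempty $I\subseteq S$, the coefficients $\mathbf 1[k\in I]/|I|-1/|S|$, $k\in S$, sum to zero, and their squares sum to $1/|I|-1/|S|$. Cauchy–Schwarz gives

$$
\|\bar z_I-\bar z_S\|^2\le\frac{|S|-|I|}{|I|\,|S|}\sum_{k\in S}\|z_k-\bar z_S\|^2.
$$

Suppose that $M\le b$ and the rule accepts $S$. Let $I$ be the unaltered part of $S$. Then $|S|-|I|\le D$, $|I|\ge K-D$ and $|S|>K/2$. Applying the inequality to $I\subseteq S$ and to $I\subseteq\{1,\dots,K\}$ gives

$$
\|\bar g_I-\bar w_S\|^2\le\frac{4DV^2}{K-D},\qquad\|\bar g_I-\bar g\|^2\le\frac{DV^2}{K-D}.
$$

The triangle inequality finishes the proof. ∎

### A.2. Proof of Theorem 2.2

Put $T_0=mB$. We take $C$ large enough that $B\ge4\Lambda/\alpha^2$. Every push creates a distinct entry, so there are at most $B$ entries in total. In rounds without a trust update, set $u_t=\tilde u_t=\hat u_{t,i}=c_t=0$.

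**Step 1: Votes.** Let $r$ be a reply to $q$ with score $s$, and let $e=\operatorname{dist}(y,f(q))$. Then

$$
e\le\rho-\delta\ \Rightarrow\ \operatorname{vote}(r,y,\rho)\ge s,\qquad\quad e>\rho+\delta\ \Rightarrow\ \operatorname{vote}(r,y,\rho)\le-s.\tag{6}
$$

For $s=1$ this is the triangle inequality. For $s\in\{0,-1\}$ it is immediate.

Write $e_i=\operatorname{dist}(y_i,f(q_i))$. Call entry $i$ *false* if $e_i>\rho_i+\delta$, and *borderline* if $\rho_i-\delta<e_i\le\rho_i+\delta$. Radii never decrease, so an entry that is not false never becomes false.

We claim that *at most $5\alpha T_0$ audits are made on borderline entries*. There are none if $\delta=0$. Otherwise, while entry $i$ is borderline, $\ln(m+n_i)$ stays in an interval of length $\alpha$. It therefore receives at most $1+(e^\alpha-1)(m+n_i^{\rm last})$ such audits, where $n_i^{\rm last}$ is its final count. Summing over entries gives at most $B+2\alpha(mB+T_0)\le5\alpha T_0$.

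**Step 2: Trust.** We claim that $\tau_i\ge2$ always, and that

$$
\sum_tc_t\le\alpha T_0.\tag{7}
$$

Consider one update.

If $Z>1/8$, every trust grows by at least $1$. Hence $\sum_i\ln\tau_i$ grows by at least

$$\sum_i\ln(1+1/\tau_i)\ge\ln(1+Z)\ge\tfrac19=c_t^2/36.$$

If $Z\le1/8$, every trust is at least $8$ and falls by at most $1$. Let $z_i=(\hat u_{t,i}-\tilde u_t+c_t)/\tau_i\ge-1/8$. Since $\hat u_{t,I}/\tau_I=Z\tilde u_t$ and $\tilde u_t,c_t\in[0,1]$, we have $\sum_iz_i=c_tZ$ and $\sum_i|z_i|\le2Z$. By $\ln(1+z)\ge z-z^2$, the sum $\sum_i\ln\tau_i$ grows by at least $8Z^2-4Z^2\ge c_t^2/36$.

In both cases all trusts stay at least $2$. Since $\hat u_{t,i}\le1/\xi_i\le T$, no trust exceeds $2+T(T+2)\le2T^2$. The net increase of $\ln\tau_i$ over an entry's life is thus at most $2\Lambda$. It follows that $\sum_tc_t^2\le72\Lambda B\le\alpha^2T_0$, and Cauchy–Schwarz gives (7).

Trust starts at $2$ and never falls below $2$. So on any initial segment $R$ of the life of entry $i$,

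$$
\sum_{t\in R}\tilde u_t\le\sum_{t\in R}(\hat u_{t,i}+c_t).\tag{8}
$$

**Step 3: Concentration within blocks.** For a block, let $W=\sum\beta_t$ over its rounds. Let $X$ and $Y$ be the sums of the scores over its audits and its proposals, and let $Q$ be its number of audits.

The entries on the stack have distinct ages and $1+\ln B\le\Lambda$, so $\sum_i\xi_i\le\alpha$. Hence

$$\mathbb E[u_t-\tilde u_t\mid\mathcal F_t]\le\sum_i\frac{p_i\xi_i}{p_i+\xi_i}\le\alpha.$$

By (2) and Azuma–Hoeffding, outside an event of probability at most $4Be^{-\alpha^2m/2}\le4Be^{-36\Lambda}$, every block satisfies

$$
X,\,Y\ge\frac W2-\alpha m,\qquad Q\ge\frac m2-\alpha m,\qquad\sum(u_t-\tilde u_t)\le2\alpha m.\tag{9}
$$

**Step 4: Finding false entries.** Call a block *faulty* if the stack contains a false entry after the block's $m$ rounds, before the push or pop. Let $\mathcal T$ be the set of rounds in faulty blocks. We show that, outside a further event of probability at most $B^2e^{-72\Lambda}$,

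$$
\sum_{t\in\mathcal T}\tilde u_t\le\sum_{t\in\mathcal T}\frac{1-\beta_t}4+2\alpha T_0.\tag{10}
$$

Suppose that entry $i$ is false at the start of round $t$, and let $0<\lambda\le\xi_i$. Then $z=\lambda\hat u_{t,i}\le\xi_i/(p_i+\xi_i)$, so

$$
e^z\le1+\frac z{1-z}\le1+\frac{\lambda u_t\mathbf 1[i\text{ is audited}]}{p_i}.
$$

The entry is audited with probability $p_i/2$, and in that case $u_t\le(1-s_t)/2$ by (6). Using (2), we obtain

$$
\mathbb E\Big[\exp\Big(\lambda\Big(\hat u_{t,i}-\frac{1-\beta_t}4\Big)\Big)\,\Big|\,\mathcal F_t\Big]\le1.\tag{11}
$$

*Case $\nu=2$.* Fix a block and an integer $j\le B$, and consider the entry $i$ pushed at the end of that block, if there is one. Sum $\hat u_{t,i}-(1-\beta_t)/4$ over those rounds of the next $j$ blocks at whose start $i$ is present and false. These rounds are selected predictably. By (11) with $\lambda=\alpha/(j\Lambda)$ and Markov's inequality, the sum exceeds $\alpha mj$ with probability at most $e^{-\alpha^2m/\Lambda}\le e^{-72\Lambda}$. Exclude these at most $B^2$ events.

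For each entry, the blocks throughout which it is present and false form an initial segment of its life. These intervals cover exactly the faulty blocks. Choose a minimal subcover, so that its left and right endpoints both increase. Cut each interval, if necessary, just before the next one begins. This partitions the faulty blocks into initial segments of lives of false entries. On each segment apply (8) and the bound just proved. Summing and using (7) gives (10).

*Case $\nu=1$, $\delta=0$.* A false entry now stays false. The entries below it do not change during its life, so the lowest false entry is the lowest one for its whole life. The lives of these entries partition the faulty blocks. The lowest false entry $i(t)$ is $\mathcal F_t$-measurable. A single application of (11), with $\lambda=\alpha/B$, shows that

$$\sum_{t\in\mathcal T}\Big(\hat u_{t,i(t)}-\frac{1-\beta_t}4\Big)\le\alpha T_0$$

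except with probability $e^{-\alpha^2m}\le e^{-72\Lambda}$. Again (7) and (8) give (10).

In a faulty block, $-mA=Q-2\sum u_t$. Combining (9) and (10) yields

$$
\sum_{\text{faulty}}(-mA)\ge\sum_{\text{faulty}}\frac W2-9\alpha T_0.\tag{12}
$$

**Step 5: Progress.** Let $\ell$ be the length of the longest bottom segment of the stack with no false entry. Put $\Phi=2\ell-h$. Initially $\Phi=0$, and always $\Phi\le\ell$. During the rounds of a block, $\Phi$ cannot decrease.

Let $\psi$ be the expected change of $\Phi$ over a block, conditional on everything except that block's final push-or-pop coin. There are three kinds of blocks.

*(i) Faulty blocks.* Here $\ell<h$ before the final move. A pop raises $\Phi$ by one and a push lowers it by one. Hence $\psi\ge-A$.

*(ii) Blocks that start with a false entry but are not faulty.* During the rounds, $\ell$ rises to $h$, so $\Phi$ gains at least two. The final move loses at most one. Hence $\psi\ge1\ge W/(2m)$.

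*(iii) Blocks that start with no false entry.* We show that $\psi\ge\min\{A,Y/m\}$.

First, $mP_+\ge Y$. Indeed, if $Y>0$, some proposal is within $\delta$ of $f(q^+)$, and by (6) its total vote is at least $Y$. Now consider the cases.

- If $A<0$, then $\psi=A$.
- If $A\ge0$ and $y^+$ does not exist, then $\psi=Y=0$.
- If $A\ge0$ and $y^+$ is within $3\delta$ of $f(q^+)$, a pushed entry is not false. Then $\psi=\min\{A,P_+\}\ge\min\{A,Y/m\}$.
- If $A\ge0$ and $y^+$ is farther away, (6) gives $mP\le-Y$. Together with $mP_+\ge Y$, this forces $Y\le0$. Then $\psi\ge-P_+\ge Y/m$.

In a block of this kind, (6) also shows that $mA$ is at least $X$ minus twice the number of borderline audits. By (9) and Step 1, the sum of $m\psi$ over these blocks is at least the sum of their $W/2$ minus $11\alpha T_0$.

Adding the three kinds and using (12),

$$
m\sum_{\text{blocks}}\psi\ge\frac12\sum_{t\le T_0}\beta_t-20\alpha T_0.
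$$

Apply Azuma–Hoeffding to the $B$ final moves. Except with probability $e^{-\alpha^2B/2}\le e^{-2\Lambda}$, the final value of $\Phi$ is at least $\sum\psi-\alpha B$. All the excluded events together have probability at most $\eta$.

Suppose that $\sum_{t\le T}\beta_t\ge\gamma T$. Since $\beta_t\le1$ and $T-T_0<m\le\alpha T_0$, we get $\sum_{t\le T_0}\beta_t\ge(\gamma-\alpha)T_0$. Therefore

$$
\ell\ge\Phi\ge(\gamma/2-22\alpha)B\ge\gamma B/4.
$$

So the bottom $N$ entries exist and are not false, which means $e_i\le E_i$. The identity $q_i=\mathcal A(y_1,\dots,y_{i-1})$ holds by construction.

**Step 6: Accuracy.** We have $E_i\le(3\delta/\alpha)\ln(e+n_i/m)$ and $\sum_in_i\le mB$. The function $z\mapsto\ln^2(e+z)$ is increasing and concave on $[0,\infty)$. By Jensen's inequality, the left side of (3) is at most $(3\delta/\alpha)\ln(e+B/|S|)$. Since $B\le4N/\gamma$, this proves (3). ∎

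### A.3. Proofs of Theorem 4.1 and the Corollaries

**The oracle.** Take $f=\nabla F$ and use the rule of Proposition 2.1 with

$$
V=G+\sigma\sqrt{8/\gamma},\qquad\delta=3V\sqrt{\frac D{K-D}}+\sigma\sqrt{\frac8{\gamma K}}.
$$

By Markov's inequality, with conditional probability at least $1-\gamma/4$, both

$$
\frac1K\sum_k\|g_k-\nabla F_k\|^2\le\frac{8\sigma^2}\gamma\qquad\text{and}\qquad\|\bar g-\nabla F\|^2\le\frac{8\sigma^2}{\gamma K}.
$$

On this event Proposition 2.1 applies and gives $s_t\ge\mathbf 1[M_t\le a]+\mathbf 1[M_t\le b]-1$. Since $M_t$ is chosen before $\omega_t$, assumption (2) holds with

$$
\beta_t=\mathbf 1[M_t\le a]+\mathbf 1[M_t\le b]-1-\gamma/2.
$$

Under (4), these sum to at least $\gamma T/2$.

For (5) we randomize the threshold, as in generalized minimum distance decoding (Forney, 1966). After receiving the updates, draw $j$ uniformly from $\{0,\dots,D\}$. Use $a=\min\{j,D-j\}$ and $b=D-a$. Averaging over $j$ gives (2) with

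$$
\beta_t=1-\frac{2\min\{M_t,D+1\}}{D+1}-\frac\gamma2.
$$

Under (5), these also sum to at least $\gamma T/2$.

In either case, apply Theorem 2.2 with $\nu=2$ and margin $\gamma'=\gamma/2$. Note that $\delta^2\gamma^{-2}\ln^2(2/\gamma)\le C\mathcal E(D)$. It remains to choose the base algorithm.

**Non-convex objectives.** Take $q_1=x_0$ and $q_{i+1}=q_i-y_i/L$. Smoothness gives

$$
F(q_{i+1})\le F(q_i)-\frac1{2L}\|\nabla F(q_i)\|^2+\frac1{2L}E_i^2.
$$

Let $\bar E^2=\frac1N\sum_{i\le N}E_i^2$. Summing, $\frac1N\sum_{i\le N}\|\nabla F(q_i)\|^2\le2L\Delta/N+\bar E^2$. Output the $q_i$, $i\le N$, that minimizes $\|y_i\|+E_i$. Then

$$
\|\nabla F(\hat x)\|\le\min_{i\le N}\big(\|\nabla F(q_i)\|+2E_i\big)\le\sqrt{2L\Delta/N}+3\bar E.
$$

Now apply (3) with $S=\{1,\dots,N\}$.

**Strongly convex objectives.** We restart the accelerated method of Auslander and Teboulle (2006). Gradient errors do not accumulate on a bounded domain, as d'Aspremont (2008) observed; we include the calculation.

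Let $x^*$ be the minimizer and $F^*=F(x^*)$. Suppose that $\|z_0-x^*\|\le R$, and let $\Pi$ project onto the ball of radius $R$ about $z_0$. With $\bar x_0=z_0$ and $\theta_i=2/(i+1)$, set

$$
q_i=(1-\theta_i)\bar x_{i-1}+\theta_iz_{i-1},\qquad z_i=\Pi\Big(z_{i-1}-\frac{y_i}{L\theta_i}\Big),\qquad\bar x_i=(1-\theta_i)\bar x_{i-1}+\theta_iz_i.
$$

Smoothness and convexity give

$$
F(\bar x_i)-F^*\le(1-\theta_i)(F(\bar x_{i-1})-F^*)+\theta_i\langle y_i,z_i-x^*\rangle+2R\theta_iE_i+\tfrac{L\theta_i^2}2\|z_i-z_{i-1}\|^2.
$$

The projection satisfies

$$
\langle y_i,z_i-x^*\rangle\le\tfrac{L\theta_i}2\big(\|z_{i-1}-x^*\|^2-\|z_i-x^*\|^2-\|z_i-z_{i-1}\|^2\big).
$$

Substitute, divide by $\theta_i^2$, and telescope, using $\theta_1=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$. After $k$ steps,

$$
F(\bar x_k)-F^*\le\frac{2LR^2}{k^2}+\frac{4R}k\sum_{i\le k}E_i.\tag{13}
$$

Let $k_0=\lceil4\sqrt{L/\mu}\,\rceil$. Run $n=\lfloor N/(2k_0)\rfloor$ stages, the first from $x_0$ and each later one from the previous output. Stage $j$ has $k_0+\lfloor2^{j-n-2}N\rfloor$ steps, so there are at most $N$ steps in total. By (3), the mean of $E_i$ over stage $j$ is at most

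$$
\bar E_j=\frac{300\,\delta}{\gamma'}\ln\frac{28\cdot2^{n-j}}{\gamma'}.
$$

Stage $j$ uses the radius $R_{j-1}$, where $R_0=\sqrt{2\Delta/\mu}$ and $R_j=R_{j-1}/2+8\bar E_j/\mu$. By induction and (13), its output has objective gap at most

$$\frac\mu8R_{j-1}^2+4R_{j-1}\bar E_j\le\frac\mu2R_j^2,$$

and so lies within $R_j$ of $x^*$. Finally,

$$
R_n\le2^{-n}R_0+\frac{C\delta\ln(2/\gamma)}{\gamma\mu},\tag{14}
$$

which gives the stated bound. ∎

**Corollary 4.2.** Put $\gamma=\frac12-\varepsilon$ and $D=\lceil4\varepsilon K/(1+2\varepsilon)\rceil-1$. Then (5) holds and $D/(K-D)\le4\varepsilon/(1-2\varepsilon)$. Apply Theorem 4.1. ∎

**Corollary 4.6.** Let $f(q)$ be the tuple of honest replies, with the discrete metric and $\delta=0$. Set $\beta_t=1$ if $M_t=0$ and $\beta_t=-1$ otherwise. Apply Theorem 2.2 with $\nu=1$. ∎

### A.4. Proof of Theorem 4.3

We extend the two-instance argument of Karimireddy et al. (2022) by reversing the schedule. Take $x_0=0$ and $D=\min\{D_0,K\}$. We may assume $D\ge1$. Put $p=D/K$, and choose $z\ge0$ so that $(Lpz)^2$ equals the claimed bound.

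In instance $\pm$, the first $D$ clients have $F_k(x)=\frac L2(x\mp z)^2$, and the others have $F_k(x)=\frac L2x^2$. The minimizers are $\pm pz$. The initial gap is $Lp^2z^2/2\le\Delta$, and the heterogeneity is $L^2z^2p(1-p)\le G^2$.

In round $t$, let the first $\min\{M_{(t)},D\}$ clients answer as in instance $-$, and all others as in instance $+$. In instance $+$ this takes at most $M_{(t)}$ attackers. In instance $-$ it takes at most $(D-M_{(t)})_+\le M_{(T+1-t)}$ attackers, by (1). Adding attackers who behave honestly makes these counts exact.

The server's output has the same law in both instances. Every point is at distance at least $pz$ from one of the two minimizers. So in one instance, $|F'(\hat x)|\ge Lpz$ with probability at least $1/2$. ∎

### A.5. Proof of Proposition 4.4

A minimizer of $F(x)+\frac\epsilon2\|x-x_0\|$ lies within $2\Delta/\epsilon$ of $x_0$, and $\|\nabla F\|\le\epsilon/2$ there. Hence a fixed finite $\epsilon/(2L)$-net $\mathcal N$ of that ball contains a point with $\|\nabla F\|\le\epsilon$.

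In every round, query a uniform point of $\mathcal N$ through the oracle of A.3, for which $\delta=3G\sqrt{D/(K-D)}$. With probability at least $1-\eta$, the total score at every point of $\mathcal N$ is at least

$$\frac1{|\mathcal N|}\sum_t\beta_t-\sqrt{2T\ln(|\mathcal N|/\eta)}.$$

Under (4), this is positive for large $T$.

At each point, keep the reply with the largest total vote at radius $2\delta$. By the first part of (6), this total is positive. By the second part, the reply is within $3\delta$ of the gradient. The point whose kept reply has the smallest norm therefore satisfies $\|\nabla F\|\le\epsilon+6\delta$. ∎

### A.6. Proof of Theorem 4.5

For each integer $j$ with $|j|\le\lceil\log_2K\rceil$, let $D^{(j)}$ be the largest $D<K$ with $D/(K-D)\le2^j$. The smallest of these values is $0$. For every $D<K$ there is a $j$ with $D^{(j)}\ge D$ and $\mathcal E(D^{(j)})\le4\mathcal E(D)$.

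Run $J$ copies of the strongly convex server for condition (5). Copy $j$ uses $D^{(j)}$, margin $\gamma/2$, failure probability $\eta/(2J)$ and horizon $T'=\lfloor(1-\gamma/8)T/J\rfloor$. Each round is assigned to a uniformly random copy by fresh coins. A round assigned to a finished copy is unused. For the analysis, extend any unfinished copy by attack-free rounds.

Put $\zeta_t^{(j)}=1-2\min\{M_t/(D^{(j)}+1),1\}$. Condition (5) for $D^{(j)}$ says that $\sum_t\zeta_t^{(j)}\ge\gamma T$. By Azuma–Hoeffding, except with probability $3Je^{-\gamma^2T/(128J^2)}\le\eta/2$, two facts hold for every copy:

- Its number of rounds is within $\gamma T/(8J)$ of $T/J$.
- The sum of $\zeta_t^{(j)}$ over its rounds is at least $\frac1J\sum_t\zeta_t^{(j)}-\gamma T/(8J)$.

Keeping only the first $T'$ rounds of a copy discards at most $\gamma T/(4J)+1$ terms. So if (5) holds for $D^{(j)}$, the remaining sum is at least $5\gamma T/(8J)-1\ge\gamma T'/2$. That is, the copy's own schedule satisfies (5) with margin $\gamma/2$.

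Consequently, with probability at least $1-\eta$, every such copy returns a point $\hat x_j$ within its final radius $R^{(j)}$ of $x^*$. These radii are known to the server and are nondecreasing in $j$.

Consider the balls with centres $\hat x_j$ and radii $R^{(j)}$. Output the centre of the first ball that meets all later balls. Condition (5) is preserved when $D$ increases. So if it holds for $D^{(j)}$, then ball $j$ and all later balls contain $x^*$. The selected index is then at most $j$, and $\|\hat x-x^*\|\le3R^{(j)}$. The bound (14) completes the proof. ∎

### A.7. Proof of Proposition 4.7

Let $n=\lceil4/r\rceil\le5/r$, $\epsilon=\sqrt{L\Delta}/(2n)$ and $w=4n\epsilon/L$. For $j=0,\dots,n-1$, define

$$
U_j=\bigcup_{k\in\mathbb Z}\big((kn+j)w,\ (kn+j+1)w\big),\qquad\varphi_j'(x)=-\epsilon+L\operatorname{dist}(x,\mathbb R\setminus U_j).
$$

The derivative $\varphi_j'$ is $L$-Lipschitz, and its integral over a period is $-\epsilon nw+Lw^2/4=0$. Thus $\varphi_j$ is periodic, with oscillation at most $\epsilon nw=\Delta$. In instance $j$, every client has objective $\varphi_j$.

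Consider the run in which every update equals $-\epsilon$, and draw $j$ uniformly and independently of it. The sets $U_j$ are disjoint. So $\hat x\in U_j$ with probability at most $1/4$. By Markov's inequality, more than $rT$ broadcasts fall in $U_j$ with probability at most $1/4$. Hence for some fixed $j$, neither event occurs with probability at least $1/2$.

In that instance, the adversary replaces all updates by $-\epsilon$ whenever the broadcast lies in $U_j$, until its budget is exhausted. With probability at least $1/2$ this reproduces the run above and $\hat x\notin U_j$. Then $|F'(\hat x)|^2=\epsilon^2\ge r^2L\Delta/100$. ∎
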